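\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathbf A}
\newcommand{\M}{\mathbf M}
\newcommand{\G}{\mathbf G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Noise Sensitivity of Compressive Operator Identification for All Areas Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much noise is amplified when a linear operator is identified from one input-output measurement and the support of its spreading function is unknown. The support consists of cells of area $1/L$ on an $R\times R$ grid, $R\ge L$, and has total area at most $\Delta$, where $1/L\le\Delta<1/2$. We show that a periodic Dirac train achieves condition number $\exp(O((\log R)^8))$, with a constant depending only on $\Delta$, and that no probing signal does better than $\exp(\Omega((\log R)^{1/3}))$. Hence the price of not knowing the support, measured in decibels, is unbounded but only polylogarithmic for every area below the identifiability threshold $1/2$. For cells of fixed size we determine its exact order: the optimal condition number is $\exp(\Theta((\log R)^{1/3}))$. The main tool is a count of the nearly low-rank operators with small spreading support, obtained from the Ohsawa--Takegoshi extension theorem.
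\end{abstract}

\section{Introduction}
Radar scenes, mobile radio channels, and underwater acoustic links are modeled by operators of the form
\begin{equation}
(Hx)(t)=\iint s_H(\tau,\nu)\,x(t-\tau)\,e^{2\pi i\nu t}\,d\nu\,d\tau .
\label{eq:H}
\end{equation}
To identify $H$ is to recover its spreading function $s_H$ from the response to a single probing signal $x$. Kailath \cite{Kai} and Bello \cite{Bel} found that the deciding quantity is the area of the support of $s_H$, and that the critical area is $1$ when the support is known. Rigorous proofs are in \cite{KP,PW06}. Heckel and B\"olcskei \cite{HB11,HB13} showed that the critical area is $1/2$ when the support is unknown, and that it returns to $1$ if only almost all operators have to be identified.

The supports in \cite{HB11} are unions of cells of an $L\times L$ grid, and general supports are reached by letting $L$ grow. Noise sensitivity is measured there by a condition number, which is shown to be finite for each $L$. The proof rests on the nonvanishing of certain determinants and gives no growth rate. The rate matters: if the condition number were exponential in $L$, then the threshold $1/2$ would say little about finely fragmented or widely scattered supports.

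\paragraph*{Contributions}
We consider supports of area at most $\Delta<1/2$ made of cells of area $1/L\le\Delta$ on an $R\times R$ grid, $R\ge L$. The case $R=L$ is that of \cite{HB11}. We prove that the logarithm of the best condition number lies between $(\log R)^{1/3}$ and $(\log R)^8$, up to constants depending only on $\Delta$. The lower bound applies to every probing signal, so stability that is uniform in the grid is impossible at any positive area. When $L$ is fixed and $R$ grows, we show that the lower bound gives the true order. Finally, for $\Delta<1$ and large $L$, we prove a quasi-polynomial error bound that holds with high probability for operators with an arbitrary support and random coefficients.

The difficulty is that an operator with small spreading support can be very close to an operator of low rank $r$. It then sees only $r$ coordinates of a random probing signal, and a union bound over all supports fails. One has to show that operators of rank $r$ and support area $\delta<1$ have fewer than $r$ degrees of freedom. Linearizing the rank condition suggests the bound $2\delta r$, which would stop at $\Delta=1/4$. We obtain essentially $\delta r$, by sampling the spreading function on a random lattice and estimating the volume occupied by the samples with complex analysis.

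\paragraph*{Relation to previous work}
Identifiability below area $1/2$ was also proved by Pfander and Walnut \cite{PW16}, under geometric conditions on the support. Both \cite{HB11} and \cite{PW16} use full spark Gabor matrices \cite{LPW,Mal} and are qualitative. In \cite{HB13} the effect of noise is examined numerically. The closest quantitative result that we know is the restricted isometry bound of Krahmer, Mendelson, and Rauhut \cite[Thm.~1.3]{KMR}. Together with \cite[Lem.~2]{HB11}, it gives a bounded condition number for $R=L$ and $\Delta\le c/(\log L)^4$, an area that tends to zero. Stable recovery of discrete scatterers, in different metrics, is treated in \cite{VAB}.

Several ingredients below are borrowed. Combining $L^2$ estimates with circular symmetry is familiar from Berndtsson's complex Pr\'ekopa theorem \cite{Ber}, and bounding an averaged determinant by an extreme coefficient is Herman's subharmonicity argument \cite{Her}. Our randomized rounding is a form of Maurey's empirical method, which is also used in \cite{KMR}. The tangent space projection comes from matrix completion \cite{CR}.

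\paragraph*{Notation}
For $z=(\tau,\nu)$ let $(\pi(z)f)(t)=e^{2\pi i\nu t}f(t-\tau)$. If $u=(a,b)$ and $[z,u]=\nu a-\tau b$, then
\begin{equation}
\pi(z)\pi(u)=e^{-2\pi i\tau b}\pi(z+u),\qquad \pi(u)^*\pi(z)\pi(u)=e^{2\pi i[z,u]}\pi(z).
\label{eq:comm}
\end{equation}
We write $\|H\|=\|s_H\|_2$ for the Hilbert--Schmidt norm, $\|H\|_\op$ for the operator norm, and $\sigma_1(H)\ge\sigma_2(H)\ge\dots$ for the singular values. The operator $f\otimes h$ maps $y$ to $\ip yh f$. The cardinality of a set $I$ is $|I|$, and $\log_+=\max(\log,0)$. Neighborhoods are closed, and squares are parallel to the axes. The letters $C,c$ denote positive constants that may change from line to line.

\section{Problem Formulation}
We consider operators $H=\int s_H(z)\pi(z)\,dz$ with $s_H\in L^2(\R^2)$ of compact support. A probing signal is any tempered distribution $x$. The response $Hx$ is a Schwartz function when $s_H$ is smooth. For other $H$ it is defined by continuity, whenever an upper bound as in \eqref{eq:stable} holds.

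\subsubsection*{Restrictions on the spreading function}
Let $T>0$, let $R\ge L\ge2$ be integers, and let $U=[0,T)\times[0,1/(TL))$. For $\Gamma\subseteq\{0,\dots,R-1\}^2$ put
\[
M_\Gamma=\bigcup_{(k,m)\in\Gamma}\Big(U+\Big(kT,\frac m{TL}\Big)\Big).
\]
This set has area $|\Gamma|/L$. Let $\X(\Delta)$ consist of all $H$ such that $s_H$ is supported on some $M_\Gamma$ of area at most $\Delta$. Thus $L$ governs the fragmentation of the support and $R$ its extent.

\subsection{Noise sensitivity}
\begin{definition}
The optimal condition number $\kappa(\Delta,L,R)$ is the infimum of $\beta/\alpha$ over all probing signals $x$ and constants $0<\alpha\le\beta<\infty$ such that
\begin{equation}
\alpha\|H_1-H_2\|\le\|H_1x-H_2x\|\le\beta\|H_1-H_2\|\quad\text{for all }H_1,H_2\in\X(\Delta).
\label{eq:stable}
\end{equation}
\end{definition}

Scale $x$ so that $\beta=1$, and suppose that $Hx$ is observed with an error of norm at most $e$. Any member of $\X(\Delta)$ that fits the observation within $e$ is then within $2e/\alpha$ of $H$. So $\log\kappa$ is proportional to the worst-case loss in signal-to-noise ratio, in decibels.

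A dilation of the time axis changes $T$, preserves all norms, and maps Dirac trains to Dirac trains. We therefore take $T=L^{-1/2}$, which makes the cells squares.

\section{Main Results}
Our starting point is the following result.

\begin{theorem}[\cite{HB11}]
If $\Delta L$ is a positive integer, then $\kappa(\Delta,L,L)$ is finite exactly when $\Delta\le1/2$.
\end{theorem}

We prove these quantitative statements.

\begin{theorem}\label{th:main}
For each $0<\Delta<1/2$ there are $c_\Delta,C_\Delta>0$ such that, for all $R\ge L\ge1/\Delta$,
\[
c_\Delta(\log R)^{1/3}-C_\Delta\le\log\kappa(\Delta,L,R)\le C_\Delta(\log R)^8 .
\]
\end{theorem}

\begin{theorem}\label{th:sharp}
For fixed $0<\Delta<1/2$ and fixed $L\ge1/\Delta$,
\[
\log\kappa(\Delta,L,R)=\Theta\big((\log R)^{1/3}\big)\quad\text{as }R\to\infty .
\]
\end{theorem}

Both upper bounds are achieved by periodic weighted Dirac trains. The one in Theorem~\ref{th:main} follows from a statement that involves no grid.

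\begin{theorem}\label{th:free}
For each $0<\delta<1$ there is a constant $C_\delta$ with the following property. For every $R\ge2$ there is a periodic Dirac train $x$ such that
\[
e^{-C_\delta(\log R)^8}\|H\|\le\|Hx\|\le\|H\|
\]
whenever $s_H$ is supported in a compact subset of $\{|z|\le R\}$ whose $1/R$-neighborhood has area at most $\delta$.
\end{theorem}

Since $\delta$ may be close to $1$, this also quantifies the ``almost all'' theorem of \cite{HB11}; see Theorem~\ref{th:aa} in Section~\ref{sec:aa}.

We note the limits of these results. They do not cover the endpoint $\Delta=1/2$, and we do not claim that the exponent $8$ is optimal. Our Dirac trains are random and have finer spacing and longer period than those of \cite{HB11}, with $O(R^4)$ weights per period. We do not address efficient recovery.

\section{The Lower Bound in Theorem \ref{th:main}}
Let $\Lambda=\frac12\Z^2$. There is a function $g$ such that $g$ and $\hat g$ decay exponentially and the functions $g_\lambda=\pi(\lambda)g$, $\lambda\in\Lambda$, form a Parseval frame of $L^2(\R)$. Indeed, \cite{DJJ} provides such a frame on a sublattice of index two, and we take both cosets and rescale. The decay gives
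\begin{equation}
|\ip{\pi(z)g}{g}|\le Ce^{-c|z|}.
\label{eq:amb}
\end{equation}
Put $a_{\mu\lambda}(H)=\ip{Hg_\lambda}{g_\mu}$. This matrix has the same nonzero singular values as $H$, and $H=\sum a_{\mu\lambda}(H)\,g_\mu\otimes g_\lambda$.

The following operator serves as a window in the time-frequency plane. It is constructed in the appendix.

\begin{lemma}\label{le:B}
Let $q\ge3$ be an integer and let $P\ge160q$ be a multiple of $32q$. There is an operator $B$ whose spreading function is smooth, nonnegative, of integral $1$, and supported in $\{|z|\le1/q\}$, such that $1\le\|B\|\le Cq$ and
\[
\sum_{\max(|\mu|,|\lambda|)>P/4}|a_{\mu\lambda}(B)|\le CP^4e^{-cP/q}.
\]
The constants are absolute.
\end{lemma}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $k=\lfloor\sqrt{\Delta L}\rfloor$. The grid contains $\lfloor R/k\rfloor^2\ge R/4$ disjoint blocks of $k\times k$ cells. Each has area at most $\Delta$ and side at least $\sqrt\Delta/2$. Let $z_i$ be their centers, fix an integer $q>8/\sqrt\Delta$, and take $B$ from Lemma~\ref{le:B}. The spreading functions of $B\pi(z_i)$ and $B^2\pi(z_i)$ are supported in the $i$th block. By \eqref{eq:comm}, the integral of $s_{B^2}$ has real part at least $\cos(2\pi/q^2)\ge1/2$. Its support has area less than $1$, so $\|B^2\|\ge1/2$.

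Suppose that \eqref{eq:stable} holds. Then $y_i=B\pi(z_i)x$ has norm at most $Cq\beta$. By Lemma~\ref{le:B}, $B=B_0+B_1$, where $B_0$ is a contraction of rank at most $CP^2$ and $\|B_1\|_\op\le\epsilon_1:=CP^4e^{-cP/q}$. For large $P$, the ball of radius $Cq\beta$ in the range of $B_0$ is a union of at most $(Cq/\epsilon_1)^{CP^2}\le e^{C_\Delta P^3}$ sets of diameter $\epsilon_1\beta$. If $R/4>e^{C_\Delta P^3}$, two of the vectors $B_0y_i$ lie in the same set. For this pair,
\[
\alpha/2\le\alpha\|B^2\pi(z_i)-B^2\pi(z_j)\|\le\|By_i-By_j\|\le Cq\epsilon_1\beta .
\]
For large $R$ we can take $P\ge c_\Delta(\log R)^{1/3}$, which gives the claim. For bounded $R$ it follows from $\kappa\ge1$.
\end{IEEEproof}

\section{Reduction of the Upper Bounds to a Covering Problem}\label{sec:red}
Fix $0<\delta<1$ and put $\delta_1=(1+3\delta)/4$ and $\delta_2=(1+\delta)/2$. From now on, constants may depend on $\delta$. Let $q,P$ be as in Lemma~\ref{le:B}, with $P$ large, and let $K\subset\R^2$ be a compact set that can be covered by $P^2$ unit squares. Put
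\[
\ell=\log P,\qquad \epsilon=P^{C_0}e^{-c_0P/q},
\]
\[
I=\{\mu\in\Lambda:|\mu|\le P/4\},\qquad J=\{\lambda\in\Lambda:\dist(-\lambda,K)\le P\},
\]
where $C_0$ is a large and $c_0$ a small absolute constant. We only use parameters with $\epsilon<1/2$. Note that $|I|\le CP^2$ and $|J|\le CP^4$. Let $\A(H)$ be the $I\times J$ submatrix of $(a_{\mu\lambda}(H))$.

Let $\LL$ be the set of operators $H$ such that $\|H\|=1$, the set $\{s_H\ne0\}$ lies in $K$ and has area at most $\delta$, and
\[
\sum_{(\mu,\lambda)\notin I\times J}|a_{\mu\lambda}(H)|\le\epsilon .
\]
For $H\in\LL$ we have $\sum|a_{\mu\lambda}(H)|\le P^C$, so $s_H$ is continuous. Also $\sigma_i(H)-\epsilon\le\sigma_i(\A(H))\le\sigma_i(H)$.

We sort $\LL$ by singular values. For $2\epsilon\le\theta\le1$ put
\[
\Psi_\theta(H)=\sum_i\log_+\big(\sigma_i(H)^2/\theta^2\big).
\]
For integers $r\ge1$ and $u\ge0$, let $\LL(\theta,r,u)$ consist of the $H\in\LL$ that have exactly $r$ singular values above $\theta$ and satisfy $u\le\Psi_\theta(H)<u+1$. Since $\A(H)$ has $|I|$ rows, such $H$ obey
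\begin{equation}
r\le|I|,\qquad\sum_{i>r}\sigma_i(H)^2\le CP^2\theta^2 .
\label{eq:tail}
\end{equation}

The probing signal is
\begin{equation}
x=\sum_{\lambda\in\Lambda}c_\lambda g_\lambda .
\label{eq:probe}
\end{equation}
Here $(c_\lambda)$ is $\Pi\Z^2$-periodic for an even integer $\Pi>\operatorname{diam}J$, and the coefficients in one period are independent and uniform on the complex unit disc. By \eqref{eq:comm}, $x$ is invariant under translation by $\Pi$ and under modulation by $\Pi$. It is therefore a $\Pi$-periodic weighted Dirac train on $\Pi^{-1}\Z$.

For $w=(w_1,w_2)\in\Lambda$, the signal $\pi(w)^*x$ has coefficients $e^{2\pi iw_1\lambda_2}c_{\lambda+w}$. Let $\mathbf c^w$ be the vector of those with $\lambda\in J$. It is uniform on the unit polydisc, and it depends only on $w$ modulo $\Pi\Z^2$. The next lemma, proved in the appendix, shows that it suffices to test operators in $\LL$.

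\begin{lemma}\label{le:loc}
Let $S$ be a compact set whose $1/q$-neighborhood lies in $K$ and has area at most $\delta$. Suppose that $\|\A(H)\mathbf c^w\|\ge\theta\ge2\epsilon$ for all $H\in\LL$ and $w\in\Lambda$. Then every $G$ with $s_G$ supported in $S$ satisfies
\[
(\theta/4)\|G\|\le\|Gx\|\le CP^3\|G\| .
\]
\end{lemma}

\begin{lemma}\label{le:ball}
Suppose that $\LL(\theta,r,u)$ is covered by $e^v$ operator-norm balls of radius $P^C\theta$ with centers in $\LL(\theta,r,u)$. Then, for each $w$, the probability that $\|\A(H)\mathbf c^w\|<\theta$ for some $H\in\LL(\theta,r,u)$ is at most $\exp(v-u+C'r\ell)$.
\end{lemma}
\begin{IEEEproof}
On this event some center $H$ has $\|\A(H)\mathbf c^w\|\le y:=P^{C''}\theta$. Project $\A(H)$ onto its first $r$ left singular vectors. By the Cauchy--Binet formula, the resulting $r\times|J|$ matrix has an $r\times r$ minor whose squared modulus is at least
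\[
|J|^{-r}\prod_{i\le r}\sigma_i(\A(H))^2\ge(4|J|)^{-r}\theta^{2r}e^u .
\]
Condition on the coordinates of $\mathbf c^w$ outside this minor. The others have density at most $\pi^{-r}$, and a ball of radius $y$ in $\CC^r$ has volume at most $\pi^ry^{2r}$. So each center contributes at most $(4|J|y^2/\theta^2)^re^{-u}$.
\end{IEEEproof}

We thus need covers in which $v/u$ is bounded away from $1$.

\section{Counting Samples of Low-Rank Operators}
The critical area enters through the following inequality.

\begin{lemma}\label{le:OT}
Let $\psi:\CC^n\to[0,\infty)$ be continuous and plurisubharmonic, with $\psi(e^{it}\mathbf v)=\psi(\mathbf v)$ for real $t$. Suppose that, for $1\le j\le n$,
\begin{equation}
\psi(\mathbf v)\ge\log(1+|v_j|^2)\quad\text{whenever }v_1=\dots=v_{j-1}=0.
\label{eq:tri}
\end{equation}
Then $\int_{\CC^n}e^{-bn\psi}\le(\pi/(b-1))^n$ for every $b>1$.
\end{lemma}
\begin{IEEEproof}
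The case $n=1$ is a direct integration. Let $n>1$ and $\phi=b(n-1)\psi$, and let $D$ be the product of the disc $\{|v_1|^2<y\}$ and a ball $D'\subset\CC^{n-1}$ centered at $0$. The Ohsawa--Takegoshi theorem \cite{OT}, in the form proved in \cite{Blo}, states that every holomorphic $f$ on $D'$ has a holomorphic extension $F$ from $\{0\}\times D'$ to $D$ with
\[
\int_D|F|^2e^{-\phi}\le\pi y\int_{D'}|f|^2e^{-\phi(0,\cdot)} .
\]
Take $f=1$. The mean of $|F(e^{it}\mathbf v)|^2$ over $t$ is at least $|F(0)|^2=1$. Since $D$ and $\phi$ are invariant under these rotations, the left side is at least $\int_De^{-\phi}$. Letting $D'$ grow gives
\[
\int_{|v_1|^2<y}e^{-\phi}\le\pi y\int_{\CC^{n-1}}e^{-\phi(0,\cdot)} .
\]
Integrate this against $b(1+y)^{-b-1}dy$ on $(0,\infty)$ and use \eqref{eq:tri} with $j=1$:
\[
\int e^{-bn\psi}\le\int(1+|v_1|^2)^{-b}e^{-\phi}\le\frac\pi{b-1}\int e^{-b(n-1)\psi(0,\cdot)} .
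\]
Induction completes the proof.
\end{IEEEproof}

Fix a compact set $\mathcal K\subset SL_2(\R)$ that contains the identity, such that the lattices $\mathbf S\Z^2$, $\mathbf S\in\mathcal K$, have Haar probability at least $0.99$ among all lattices of covolume one.

\begin{lemma}\label{le:samples}
Let $N\le P^3$ be a positive integer, let $\Omega=z_0+N^{-1/2}\mathbf S\Z^2$ with $\mathbf S\in\mathcal K$, and let $\Sigma\subset\Omega$ with $|\Sigma|\le\delta_1N$. Consider the $H\in\LL(\theta,r,u)$ for which $s_H$ vanishes on $\Omega\setminus\Sigma$. Their sample vectors $\boldsymbol\eta(H)=(s_H(z)/N)_{z\in\Sigma}$ can be covered by $\exp(\delta_2u+CN\ell)$ Euclidean balls of radius $\theta$.
\end{lemma}
\begin{IEEEproof}
Assume that $n=|\Sigma|\ge1$. Index $\Sigma$ by its lattice coordinates $(k,l)\in\Z^2$, in lexicographic order. Let $\mathbf W_{kl}$ be the unitary matrix with $[\mathbf W_{kl}\mathbf f]_p=e^{2\pi ilp/N}f_{p-k}$, $p\in\Z_N$. Put
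\[
\M(\mathbf v,\zeta)=\sum_{k,l}v_{kl}\,\zeta_1^k\zeta_2^l\,\mathbf W_{kl},\qquad
\psi(\mathbf v)=\frac1N\,\E_\zeta\log\det(\mathbf I+\M^*\M),
\]
where $\zeta$ is uniform on $|\zeta_1|=|\zeta_2|=1$. The determinant is the sum of the squared moduli of all minors of $\M$, so its logarithm is plurisubharmonic in $\M$. Hence $\psi$ is plurisubharmonic.

To check \eqref{eq:tri}, let $(k_0,l_0)$ be the first index at which $\mathbf v$ may be nonzero. Then $\zeta_1^{-k_0}\M$ is a polynomial in $\zeta_1$. By subharmonicity, replacing the mean over $\zeta_1$ by the value at $\zeta_1=0$ does not increase it. Only the terms with $k=k_0$ remain. Doing the same with $\zeta_2$ leaves $v_{k_0l_0}\mathbf W_{k_0l_0}$, which gives \eqref{eq:tri}. Lemma~\ref{le:OT} with $b=\delta_2/\delta_1$ now yields
\begin{equation}
\int_{\CC^n}e^{-\delta_2N\psi}\le C^N .
\label{eq:vol}
\end{equation}

Next we compare $\M$ with $H$. For a Schwartz function $f$ let $[Zf]_p=N^{-1/4}\sum_{j\in\Z}f((p+jN)/\sqrt N)$. The kernel of an operator $G$ is $\int s_G(t-t',\nu)e^{2\pi i\nu t}d\nu$. Poisson summation therefore gives, for $G=f\otimes h$ with $f,h$ Schwartz,
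\begin{equation}
\frac1N\sum_{k,l\in\Z}s_G\Big(\frac k{\sqrt N},\frac l{\sqrt N}\Big)\mathbf W_{kl}=(Zf)(Zh)^* .
\label{eq:zak}
\end{equation}
Let $V$ be a metaplectic operator for $\mathbf S$, that is, a unitary operator such that $V^*\pi(\mathbf Sz)V$ is a unimodular multiple of $\pi(z)$ \cite[Sec.~9.4]{Gro}. The spreading function of $V^*\pi(z_0)^*HV$ is $s_H(z_0+\mathbf Sz)$ times a unimodular factor that does not depend on $H$. We absorb these factors into the coordinates of $\boldsymbol\eta(H)$. By \eqref{eq:comm}, a further conjugation by a time-frequency shift produces any prescribed factors $\zeta_1^k\zeta_2^l$.

Apply \eqref{eq:zak} term by term to the absolutely summable frame expansion of $H$. This gives
\[
\M(\boldsymbol\eta(H),\zeta)=\sum_{\mu,\lambda}a_{\mu\lambda}(H)\,\mathbf f_\mu\mathbf h_\lambda^*,
\]
where, up to phase, $\mathbf f_\mu$ and $\mathbf h_\lambda$ are images under $Z$ of time-frequency shifts of $V^*g$. The functions $V^*g$, $\mathbf S\in\mathcal K$, form a bounded set in the Schwartz space, so these vectors have norm at most $CN^{1/4}$. Splitting the sum at $I\times J$ shows that
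\[
\sigma_i(\M(\boldsymbol\eta(H),\zeta))\le P^C(\sigma_i(H)+\epsilon).
\]
Also $\|\M(\mathbf v,\zeta)\|_\op\le\sqrt N\|\mathbf v\|$. Hence, on the ball of radius $1/2$ around $\boldsymbol\eta(H)/\theta$, we have $\sigma_i(\M)\le P^C\max(1,\sigma_i(H)/\theta)$, and so $N\psi\le u+CN\ell$. Each such ball has volume $(\pi/4)^n/n!\ge e^{-CN\ell}$. By \eqref{eq:vol}, at most $\exp(\delta_2u+CN\ell)$ of them can be disjoint. A maximal disjoint family gives the cover.
\end{IEEEproof}

\section{The Upper Bound in Theorem \ref{th:main}}
The samples on a coarse lattice need not determine the operator. We show that, for a random lattice, little further information is required.

\begin{lemma}\label{le:cover}
Suppose that $K\subset\{|z|\le P\}$, that $n:=\lceil\log_2(2/\theta)\rceil\le P$, and that $N$ is an integer with $C\le N\le P^3$. Then the hypothesis of Lemma~\ref{le:ball} holds with
\[
v=\delta_2u+CN\ell+Cr\ell^2\big(\sqrt n+n\sqrt{r/N}\big).
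\]
\end{lemma}
\begin{IEEEproof}
Let $C_1$ be a large constant, and let $\F\subset\LL(\theta,r,u)$ be a finite ordered set that is $P^{C_1}\theta$-separated in operator norm. It suffices to show that $|\F|\le e^v$. We give a randomized description of each $H\in\F$.

\emph{Step 1: successive approximation.}
Let $\rho_j=2^{1-j}$ and let $H_0$ be the first member of $\F$. As long as $\rho_j\ge P^{C_1}\theta$, we pass from $H_j\in\F$ with $\|H-H_j\|_\op\le\rho_j$ to $H_{j+1}\in\F$ with $\|H-H_{j+1}\|_\op\le\rho_{j+1}$. There are at most $n$ rounds, and by separation the last approximation equals $H$.

Put $D=H-H_j$. By \eqref{eq:tail}, $D$ is within $\rho_j$ of an operator of rank at most $2r$ in Hilbert--Schmidt norm. So $\|D\|\le4\sqrt r\rho_j$. Since $\{s_D\ne0\}$ has area at most $2$, also $\|s_D\|_1\le6\sqrt r\rho_j$.

Cover $K$ by $P^C$ disjoint squares $Q$ of side $P^{-C'}$ with centers $z_Q$, and put $d_Q=\int_Qs_D$. On these squares $z\mapsto\A(\pi(z))$ is Lipschitz, with a constant bounded by a fixed power of $P$. So for large $C'$,
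\[
\Big\|\A(D)-\sum_Qd_Q\A(\pi(z_Q))\Big\|_\op\le\rho_j/10 .
\]
Let $h_j=c\rho_j/(\sqrt r\,\ell)$. Round the real and imaginary parts of each $d_Q/h_j$ by the rule $y\mapsto\lfloor y+\xi\rfloor$, where the offsets $\xi$ are independent, uniform on $[0,1]$, and fresh in each round. Call the resulting vector $\mathbf n_j(H)$.

The rounding errors in the $d_Q$ are independent, centered, and at most $\sqrt2h_j$ in modulus. Their variances sum to at most $\sqrt2h_j\|s_D\|_1\le9c\rho_j^2/\ell$. The matrices $\A(\pi(z_Q))$ are contractions. If $c$ is small, the matrix Bernstein inequality \cite[Thm.~1.6]{Tro} shows that
\begin{equation}
\Big\|\A(G-H_j)-h_j\sum_Q[\mathbf n_j(H)]_Q\,\A(\pi(z_Q))\Big\|_\op\le\rho_j/5
\label{eq:round}
\end{equation}
holds for $G=H$ with probability at least $1-P^{-2}$. If it does not, we stop and declare failure. Otherwise let $H_{j+1}$ be the first $G\in\F$ that satisfies \eqref{eq:round}. Then $\|H-H_{j+1}\|_\op\le2\rho_j/5+2\epsilon\le\rho_{j+1}$.

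\emph{Step 2: a random lattice.}
Let $\Omega$ be a uniformly random translate of a Haar random lattice of covolume $1/N$, independent of the offsets. Averaging over the translate and applying Siegel's mean value theorem \cite{Sie} gives
\begin{equation}
\E\Big\|\frac1N\sum_{z\in\Omega}F(z)-\int F\Big\|^2=\frac1N\int\|F\|^2
\label{eq:siegel}
\end{equation}
for bounded, compactly supported $F$ with values in a Hilbert space. Let $\Sigma=\Omega\cap\{s_H\ne0\}$. By \eqref{eq:siegel} and Chebyshev's inequality, Lemma~\ref{le:samples} applies to $\Omega$ and $\Sigma$ with probability at least $0.98$. If it does not, we declare failure.

The first part of the description consists of $\Sigma$ and the center $\hat{\boldsymbol\eta}$ of a ball from Lemma~\ref{le:samples} that contains $\boldsymbol\eta(H)$. Since $|\Omega\cap K|\le P^C$, this part takes at most $\exp(\delta_2u+CN\ell)$ values. We extend $\hat{\boldsymbol\eta}$ by zero to $\Omega$.

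\emph{Step 3: prediction.}
Let $E_1,E_2$ be the projections onto the first $r$ left and right singular vectors of $H_j$, and put $\mathcal T(X)=X-(1-E_1)X(1-E_2)$. Then $\|\mathcal T(X)\|\le\sqrt{2r}\|X\|_\op$. From $H_j$ and $\hat{\boldsymbol\eta}$ one can compute
\[
Y_j=\mathcal T\Big(\sum_{z\in\Omega}\big(\hat\eta_z-s_{H_j}(z)/N\big)\pi(z)\Big).
\]
The error $D-Y_j$ has three parts. The first comes from using $\hat{\boldsymbol\eta}$ in place of $\boldsymbol\eta(H)$, and has norm at most $\sqrt{2rN}\,\theta$.

The second is the sampling error $\mathcal T(D-N^{-1}\sum_{z\in\Omega}s_D(z)\pi(z))$. The operator $H_j$ was defined without reference to $\Omega$. So \eqref{eq:siegel} applies, and bounds the expected squared norm of this part by $2r\|D\|^2/N\le32r^2\rho_j^2/N$.

The third is $(1-E_1)D(1-E_2)$. By \eqref{eq:tail}, $H_j$ contributes at most $CP\theta$ to it. Write $H=H_++H_-$, where $H_+$ collects the singular values that are at least $\rho_j$. Then $H_+=HH_+^\dagger H$, with $\dagger$ the pseudoinverse. Both $(1-E_1)H$ and $H(1-E_2)$ have operator norm at most $2\rho_j$. So the third part has norm at most
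\[
4\rho_j^2\|H_+^\dagger\|+\|H_-\|+CP\theta\le C\rho_j\sqrt{k_j}+CP\theta,\qquad
k_j=\sum_{i\le r}\min\Big(\frac{\sigma_i(H)}{\rho_j},\frac{\rho_j}{\sigma_i(H)}\Big)^2 .
\]
Summing geometric series gives $\sum_jk_j\le Cr$, and hence $\sum_j\sqrt{k_j}\le C\sqrt{nr}$. If $C_1$ is large, the terms containing $\theta$, divided by $\rho_j$, sum to at most $1$. Counting only the rounds reached without failure, we get
\begin{equation}
\E\sum_j\|D-Y_j\|/\rho_j\le C\big(\sqrt{nr}+nr/\sqrt N\big).
\label{eq:pred}
\end{equation}

\emph{Step 4: corrections.}
Let $\tilde H_j$ be the first member of $\F$ nearest to $H_j+Y_j$ in Hilbert--Schmidt norm. Then $\|\tilde H_j-H\|\le2\|D-Y_j\|$. Define $\mathbf n_j(\tilde H_j)$ from $\tilde H_j-H_j$ as in Step~1, with the same offsets. The second part of the description lists $\mathbf n_j(H)-\mathbf n_j(\tilde H_j)$ for all $j$, viewed as one integer vector with at most $P^C$ coordinates. Given $\Omega$ and the offsets, the two parts determine $H_1,H_2,\dots$ in turn, and hence $H$.

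The offsets of round $j$ are independent of $H_j$ and $\tilde H_j$, and $\E|\lfloor y+\xi\rfloor-\lfloor y'+\xi\rfloor|=|y-y'|$. So the conditional expectation of the $\ell_1$ norm of the $j$th correction is at most
\[
\sqrt2\,\|s_H-s_{\tilde H_j}\|_1/h_j\le4\|D-Y_j\|/h_j .
\]
By \eqref{eq:pred} and Markov's inequality, with probability at least $1/2$ no failure occurs and the second part has $\ell_1$ norm at most
\[
W=Cr\ell\big(\sqrt n+n\sqrt{r/N}\big).
\]
There are at most $P^{CW}$ such vectors. Some realization of $\Omega$ and the offsets works for at least half of $\F$. Therefore $|\F|/2\le\exp(\delta_2u+CN\ell+CW\ell)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:free}]
Increasing $R$ weakens the hypothesis on the support, so we may assume that $R$ is a large integer. Take $q=R$, $P=32R^2$, $K=\{|z|\le R+1\}$, and $\Pi=6P$. Then $\epsilon\le e^{-c\sqrt P}$. Put $m=\lceil C_3\ell^7\rceil$, with $C_3$ chosen below.

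For $H\in\LL$ and $1\le k\le5\ell+1$, let $r_k$ be the number of singular values above $e^{-km}$. Since $\|H\|=1$ and $H$ is within $\epsilon$ of rank $|I|$, we have $1\le r_k\le|I|\le P^3$. So $r_{k+1}\le2r_k$ for some $k\le5\ell$. With $\theta=e^{-(k+1)m}$ and $r=r_{k+1}$, we get $\Psi_\theta(H)\ge2mr_k\ge mr$. Thus $\LL$ is a union of at most $P^C$ classes $\LL(\theta,r,u)$ with
\[
u\ge mr,\qquad\theta\ge e^{-6m\ell}.
\]

Apply Lemma~\ref{le:cover} to such a class with $N=r\lceil C_2\ell^6\rceil$. Since $n\le Cm\ell$, Lemma~\ref{le:ball} bounds its failure probability by
\[
\exp\Big(-(1-\delta_2)u+Cmr\Big(\frac{C_2}{C_3}+\frac1\ell+\frac1{\sqrt{C_2}}\Big)\Big).
\]
Choose first $C_2$ and then $C_3$ large. This is then at most $e^{-c\ell^7}$. A union bound over the classes and the $4\Pi^2$ values of $w$ shows that, with probability tending to $1$ as $R\to\infty$, Lemma~\ref{le:loc} applies with $\theta=e^{-6m\ell}\ge e^{-C\ell^8}$. Dividing $x$ by $CP^3$ finishes the proof.
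\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{th:main}]
A difference of two members of $\X(\Delta)$ is supported on at most $2\Delta L$ squares of side $L^{-1/2}$. Let $R'=C_\Delta R$ with $C_\Delta$ large. These squares lie in $\{|z|\le R'\}$, and their $1/R'$-neighborhood has area at most $2\Delta(1+2\sqrt L/R')^2\le\Delta+1/2$. Apply Theorem~\ref{th:free} with $R'$ and $\delta=\Delta+1/2$.
\end{IEEEproof}

\section{Cells of Fixed Size}
For fixed $L$ we can sample finely enough to dispense with Lemma~\ref{le:cover}. The exponent $1/3$ comes from the next lemma, proved in the appendix. It says that the singular values of $H$ cannot decay much faster than those of the window $B$. Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$.

\begin{lemma}\label{le:halo}
For each positive integer $q$ there are $c_q,C_q>0$ with the following property. Suppose that $\|H\|=1$, that $s_H$ is supported on at most $q^2$ squares of side $1/q$, and that $\sup_u\|H\pi(u)\varphi\|>e^{-\rho}$ for some $\rho\ge C_q$. Then at least $c_q\rho^2$ singular values of $H$ are at least $e^{-C_q\rho}$.
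\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:sharp}]
The lower bound is part of Theorem~\ref{th:main}. For the upper bound, constants may depend on $\Delta$ and $L$, but not on $R$. Let $\delta=\Delta+1/2$, and let $S$ be a union of at most $2\Delta L$ closed cells. Let $K$ be the union of the closed squares of the grid $q^{-1}\Z^2$ that meet the $1/q$-neighborhood of $S$. Fix $q=q(\Delta,L)\ge3$ so large that $K$ always has area at most $\delta$. Put $\theta=\epsilon^{1/3}$. For large $P$, $\log(1/\theta)$ is comparable to $P$.

Take $N=P^2$ and $\Omega=P^{-1}\Z^2$, and let $\Sigma$ be the set of points of $\Omega$ in the interior of $K$. Since $q$ divides $P$, we have $|\Sigma|\le\delta N$. By continuity, $s_H$ vanishes on $\Omega\setminus\Sigma$ for all $H\in\LL$.

Let $D$ be a difference of two members of $\LL$. Poisson summation applied to $|s_D|^2$ gives
\[
P^2\|\boldsymbol\eta(D)\|^2=\sum_{p\in P\Z^2}\ip{\pi(p)^*D\pi(p)}{D}.
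\]
This is justified term by term in the frame expansion of $D$. By \eqref{eq:amb}, the terms with $p\ne0$ add up to at most
\[
C\sum_{\mu,\lambda,\mu',\lambda'}|a_{\mu\lambda}(D)|\,|a_{\mu'\lambda'}(D)|\sum_{p\ne0}e^{-c|\mu-\mu'-p|}\le P^C(e^{-cP/2}+\epsilon)\le\theta^2
\]
in modulus, because $|\mu-\mu'|\le P/2$ for $\mu,\mu'\in I$. Hence $\|\boldsymbol\eta(D)\|\le2\theta$ implies $\|D\|\le3P\theta$. By Lemma~\ref{le:samples}, the hypothesis of Lemma~\ref{le:ball} holds with $v=\delta_2u+CP^2\ell$.

For $H\in\LL$ we have $\int\|H\pi(z)\varphi\|^2dz=1$ and $\int\|H\pi(z)\varphi\|\,dz\le C\sum|a_{\mu\lambda}(H)|\le P^C$. So $\sup_z\|H\pi(z)\varphi\|\ge P^{-C}$. Lemma~\ref{le:halo}, with $\rho$ a small multiple of $P$, gives $cP^2$ singular values above $\sqrt\theta$. Thus $\Psi_\theta(H)\ge cP^3$.

There are at most $P^C$ nonempty classes $\LL(\theta,r,u)$, each with $r\le CP^2$ and $u\ge cP^3$. For fixed $S$ and $w$, Lemma~\ref{le:ball} therefore bounds the total failure probability by $e^{-cP^3}$. There are at most $(R^2+1)^L$ sets $S$, and one period $\Pi\le C(R+P)$ serves them all. The union bound over $S$ and $w$ succeeds for some $P\le C(\log R)^{1/3}$. Lemma~\ref{le:loc} then gives $\kappa\le CP^3/\theta\le e^{CP}$.
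\end{IEEEproof}

\section{Identification of Most Operators Below Area One}\label{sec:aa}
Let $n=\lceil3L\log R\rceil$, and fix any $\Gamma$ with $|\Gamma|\le\Delta L$. For each $\gamma\in\Gamma$ choose orthonormal operators $E_{\gamma1},\dots,E_{\gamma n}$ whose spreading functions are supported on the cell $\gamma$. Let
\begin{equation}
H=H_0+\sum_{\gamma\in\Gamma}\sum_{j=1}^n\xi_{\gamma j}E_{\gamma j},
\label{eq:random}
\end{equation}
where $H_0$ is fixed, supported on $M_\Gamma$, and of norm at most $1$, and the $\xi_{\gamma j}$ are independent and uniform on the unit disc.

\begin{theorem}\label{th:aa}
Let $0<\Delta<1$ and $R\ge L\ge4/(1-\Delta)$. There is a periodic Dirac train $x$, with $\|Gx\|\le\|G\|$ on $\X(\Delta)$, such that every random operator \eqref{eq:random} satisfies, with probability at least $1-R^{-3L}$,
\[
\|H-H'\|\le e^{C_\Delta(\log R)^8}\|Hx-H'x\|\quad\text{for all }H'\in\X(\Delta).
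\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:free}, with $\delta=(1+\Delta)/2$ and radius $C_\Delta R$, gives $x$ such that $\alpha\|G\|\le\|Gx\|\le\|G\|$ for all $G$ supported on at most $\Delta L+1$ cells, where $\alpha=e^{-C(\log R)^8}$. This settles all $H'$ whose set of cells $\Gamma'$ contains $\Gamma$.

For any other $\Gamma'$, pick $\gamma\in\Gamma\setminus\Gamma'$, and let $\mathcal V$ be the space of responses of operators supported on $M_{\Gamma'}$. For $\mathbf v\in\CC^n$, the distance from $\sum_jv_jE_{\gamma j}x$ to $\mathcal V$ is at least $\alpha\|\mathbf v\|$. Condition on the coefficients of the other cells. The event $\dist(Hx,\mathcal V)\le\alpha/6$ then confines $(\xi_{\gamma j})_j$ to a set of diameter $1/3$, so it has probability at most $9^{-n}\le R^{-6L}$.

There are at most $R^{3L}$ sets $\Gamma'$. Outside the union of these events, $d=\|Hx-H'x\|\ge\alpha/6$. Since $\|H\|\le CR^2$ and $\|H'\|\le(\|H\|+d)/\alpha$, we get $\|H-H'\|\le CR^2\alpha^{-2}d$.
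\end{IEEEproof}

\appendix
\begin{IEEEproof}[Proof of Lemma \ref{le:B}]
Let $k=P/(32q)\ge5$. Convolve $k$ copies of the uniform probability density on $[-1/(2qk),1/(2qk)]^2$ with one smooth probability density that is supported in $\{|z|\le1/(4q)\}$ and has $L^2$ norm at most $Cq$. Call the result $s_B$. The claims on its support and norm follow from Young's inequality and the Cauchy--Schwarz inequality.

The symbol $\omega(u)=\int s_B(z)e^{2\pi i[z,u]}dz$ satisfies $|\omega(u)|\le\min\{1,(P/(32|u|))^k\}$, and
\[
|a_{\mu\lambda}(B)|\le\iint|\omega(t,f)|\,|g_\mu(t)|\,|\hat g_\lambda(f)|\,dt\,df .
\]
Let $\rho=\max(|\mu|,|\lambda|)$. If $|(\mu_1,\lambda_2)|\ge\rho/2$, this integral is at most $Ce^{-c\rho}+C(P/(8\rho))^k$. Otherwise $|\mu-\lambda|\ge\rho/2$, and \eqref{eq:amb} gives $|a_{\mu\lambda}(B)|\le Ce^{-c\rho}$. The sum over $\rho>P/4$ is at most $CP^4(e^{-cP}+2^{-k})$.
\end{IEEEproof}

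\begin{IEEEproof}[Proof of Lemma \ref{le:loc}]
By \eqref{eq:comm}, for $d\in\Lambda$,
\[
|a_{\lambda+d,\lambda}(G)|=\Big|\int s_G(z)\ip{\pi(z)g}{g_d}e^{2\pi i[z,\lambda]}dz\Big| .
\]
Split $S$ among at most $P^2$ unit squares and use Parseval's identity on each. With \eqref{eq:amb}, this bounds the $\ell_2$ norm in $\lambda$ by $CPe^{-2c\dist(d,S)}\|G\|$. Summing over $d$ shows that the weighted row sums
\[
m_\mu=\sum_\lambda|a_{\mu\lambda}(G)|\,e^{c\dist(\mu-\lambda,S)}
\]
have $\ell_2$ norm at most $CP^3\|G\|$. Since $|c_\lambda|\le1$, the upper bound follows.

For the lower bound let $G\ne0$ and $G_w=B\pi(w)^*G\pi(w)$, $w\in\Lambda$. Its spreading function is supported in the $1/q$-neighborhood of $S$. The spreading function of $B^*B$ equals $\|B\|^2$ at the origin and vanishes on the rest of $2\Z^2$. So \eqref{eq:comm} and Poisson summation show that $\sum_w\pi(w)B^*B\pi(w)^*$ is $4\|B\|^2$ times the identity. Hence
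\[
\sum_w\|G_w\|^2=4\|B\|^2\|G\|^2,\qquad\sum_w\|G_w\pi(w)^*x\|^2=4\|B\|^2\|Gx\|^2 .
\]

Let $\epsilon_w$ be the sum of $|a_{\mu\lambda}(G_w)|$ over $(\mu,\lambda)\notin I\times J$. We have $|a_{\mu\lambda}(G_w)|\le\sum_p|a_{\mu p}(B)|\,|a_{p+w,\lambda+w}(G)|$. In each term that contributes to $\epsilon_w$, either $\max(|\mu|,|p|)>P/4$ or $\dist(p-\lambda,S)>3P/4$. By Lemma~\ref{le:B}, $\epsilon_w\le\sum_pb_p\,m_{p+w}$ with $b_p\ge0$ and $\sum_pb_p\le CP^4e^{-cP/q}$. Young's inequality gives $\sum_w\epsilon_w^2\le\epsilon^2\|G\|^2$, by the choice of $C_0$ and $c_0$.

Let $\gamma>\|Gx\|/\|G\|$. Comparing the three sums and using $\|B\|\ge1$, we find $w$ with
\[
\frac{\|G_w\pi(w)^*x\|^2}{4\gamma^2}+\frac{\epsilon_w^2}{\epsilon^2}<\|G_w\|^2 .
\]
Then $H=G_w/\|G_w\|$ belongs to $\LL$, and $2\gamma>\|H\pi(w)^*x\|\ge\|\A(H)\mathbf c^w\|-\epsilon\ge\theta/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:halo}]
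In this proof $C$ denotes absolute constants. We use the following classical fact. Let $f$ be entire, with $f(0)\ne0$ and $|f|\le e^{A\rho}|f(0)|$ on the disc of radius $8\rho$, where $A,\rho\ge1$. Then, outside a subset of $[-\rho,\rho]$ of length $\rho/100$,
\begin{equation}
|f|\ge e^{-CA\rho}|f(0)|,\qquad|f'|\le CA|f| .
\label{eq:cartan}
\end{equation}
Indeed, by Jensen's formula $f$ has $k\le CA\rho$ zeros $\zeta_j$ in the disc of radius $3\rho$. After division by $\prod_j((\zeta-\zeta_j)/\rho)$, the Borel--Carath\'eodory inequality gives both bounds for the quotient. The product is handled by Cartan's lemma \cite[Lect.~11]{Lev} and by the weak type inequality for the Hilbert transform \cite{Loo}, which implies that $|\sum_j(t-\zeta_j)^{-1}|>y$ on a subset of $\R$ of length at most $Ck/y$.

\emph{Step 1: clusters.}
Let $n=q^2$, and let $\Theta\ge1$ be chosen below. Start with the centers of the squares and $D=1$. While two centers are closer than $\Theta D$, delete one of them and multiply $D$ by $\Theta+1$. We end with $D\le(\Theta+1)^n$ and centers $z_i$ that are $\Theta D$ apart. Moreover $s_H=\sum_is_i$, where the $s_i$ have disjoint supports and $s_i$ is supported within distance $D$ of $z_i$. Put
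\[
G_i(u)=\int s_i(z)e^{2\pi i[z-z_i,u]}\pi(z)\varphi\,dz,\qquad\G=(G_i)_i ,
\]
so that, for real $u$,
\[
G(u):=\pi(u)^*H\pi(u)\varphi=\sum_ie^{2\pi i[z_i,u]}G_i(u),\qquad\|G\|\le\sqrt n\|\G\| .
\]
The function $\G$ is entire in $u=(a,b)\in\CC^2$, and $\|\G(u)\|\le e^{2\pi D|u|}$. After conjugating $H$ by a time-frequency shift, we may assume that $\|\G(0)\|\ge e^{-2\rho}$.

\emph{Step 2: many regular points.}
We claim that there are an absolute constant $C_4\ge1$ and a set $\mathcal E\subset[-\rho,\rho]^2$ of area at least $2\rho^2$ on which
\begin{equation}
\|\G\|\ge e^{-C_4D\rho},\qquad\|\partial_a\G\|,\ \|\partial_b\G\|\le C_4D\|\G\| .
\label{eq:regular}
\end{equation}
Let $f=\sum_j\gamma_j\ip{\G}{e_j}$, where $(e_j)$ is an orthonormal basis and the $\gamma_j$ are independent standard complex Gaussians. With probability at least $0.99$, $|f(0)|\ge e^{-3\rho}$ and $|f|\le e^{CD\rho}$ on the bidisc of radius $8\rho$. The second bound follows from $\E|f|^2=\|\G\|^2$ and the sub-mean value inequality.

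Apply \eqref{eq:cartan} on one coordinate axis, and then on the perpendicular lines through its nonexceptional points. Do the same with the axes exchanged. This gives $|f|\ge e^{-CD\rho}$ and $|\nabla f|\le CD|f|$ on at least $98\%$ of the square. By Fubini's theorem, the set $\mathcal E$ of points where these bounds hold with probability at least $1/2$ has area at least $2\rho^2$. At any fixed point, the three inequalities $|f|\le3\|\G\|$, $|\partial_af|\ge\|\partial_a\G\|/4$, and $|\partial_bf|\ge\|\partial_b\G\|/4$ hold together with probability above $1/2$. This proves \eqref{eq:regular}.

\emph{Step 3: localization of the response.}
Identify $z$ with $\tau+i\nu$ and let $\mathfrak a=t+(2\pi)^{-1}d/dt$. Then $\mathfrak a\pi(z)\varphi=z\pi(z)\varphi$ and $\mathfrak a\mathfrak a^*-\mathfrak a^*\mathfrak a=1/\pi$. Differentiating $G_i$ under the integral and using \eqref{eq:regular}, we get on $\mathcal E$
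\[
\|(\mathfrak a-z_i)G_i\|\le C_4D\|\G\|,\qquad\|(\mathfrak a-z_i)^*G_i\|\le2C_4D\|\G\| .
\]
Since $(z_i-z_j)\ip{G_i}{G_j}=\ip{G_i}{(\mathfrak a-z_j)^*G_j}-\ip{(\mathfrak a-z_i)G_i}{G_j}$, it follows that $|\ip{G_i}{G_j}|\le3C_4\|\G\|^2/\Theta$ for $i\ne j$. Take $\Theta=6C_4n^2$. For the index $i$ with the largest $\|G_i\|$, we then have $|\ip G{G_i}|\ge\|\G\|^2/(2n)$.

Let $h_k$ be the Hermite functions, with $h_0=\varphi$, and let $F_i$ project onto the span of $\pi(z_i)h_k$, $k<k_0$. We have $\pi\|(\mathfrak a-z_i)G_i\|^2=\sum_kk|\ip{G_i}{\pi(z_i)h_k}|^2$. So $\|G_i-F_iG_i\|\le\|\G\|/(4n^{3/2})$ for some $k_0$ depending only on $q$. Consequently $\|F_iG\|\ge\|\G\|/(4n)$.

\emph{Step 4: counting.}
Let $E$ project onto the left singular vectors of $H$ with singular values at least $e^{-2C_4D\rho}$, and let $r$ be its rank. Put $E_u=\pi(u)^*E\pi(u)$. For $u\in\mathcal E$ and $\rho$ large, $\|G-E_uG\|\le e^{-2C_4D\rho}\le\|\G\|/(8n)$. Hence $\|F_iE_u\|_\op\ge1/(8n^{3/2})$ for some $i$, and so
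\[
\sum_i\sum_{k<k_0}\|E\pi(u)\pi(z_i)h_k\|^2\ge\frac1{64n^3}.
\]
Each term on the left has integral $r$ over $u\in\R^2$. Therefore $nk_0r\ge\rho^2/(32n^3)$.
\end{IEEEproof}

\end{document}
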